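# One Parity Count for Multiterminal Cut Problems

Claude

*Autonomous unpublished manuscript*

Hassin proved that, whatever costs are assigned to the partitions of $n$ elements, the $k$-cut problems have at most $\binom{n-1}{k-1}$ distinct optimal values. He also proved that the problems of separating between one and $k$ given pairs by a bipartition have at most $\sum_{m=1}^{k}\binom{n-1}{m}$ distinct optimal values. Both bounds are attained, and both equal the binary rank of the corresponding solution matrix. We prove all of this by one short argument. In each family a cut is feasible exactly when a product of intersection sizes is odd. The product is the same for the two families, with the roles of problem and cut exchanged.

**1. Introduction.** An undirected network on $n$ nodes has a minimum cut problem for every pair of nodes, but by a theorem of Gomory and Hu (1961) these problems share at most $n-1$ values. Hassin (1988) extended this to arbitrary costs on partitions and to two larger families. A $k$-cut problem asks for a cheapest partition into $k$ parts that separates $k$ given elements. A $k$-pair problem asks for a cheapest partition into two parts that separates $k$ given pairs. His main result (Theorems 3.2 and 3.4, Corollaries 3.3 and 3.5) determines the binary rank of the matrix recording which cuts are feasible for which problems, and bounds the number of distinct values by this rank.

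Hassin treats the two families separately. For each he proposes a basis and proves it independent. He then writes the remaining rows in terms of it, checks the resulting identity on feasible and on infeasible cuts, and supplies an extremal example. Chitnis, Kamma and Krauthgamer (2016) use the same row identity and case analysis for $k$-cuts. For pairs they allow any number of parts and obtain the bound $\binom{n+k}{k}$ from the polynomial $\prod_j(x_{s_j}-x_{t_j})$. They report that Einstein and Hassin (2005) had already used both techniques, and we rely on their account of that paper.

In this note a single expansion of a product bounds both ranks from above, and a single star network bounds both from below. There are no row identities to verify, and the bases need no independence proofs of their own.

The ingredients have earlier sources. The rank bound of §2 is Hassin's, and so is the star, which he used for $k$-cuts. For pairs, our product is the above polynomial taken modulo 2. For $k$-cuts, it is the product with which Parekh (2003) reproved the bound of Lovász (1979) on the number of edges in a $k$-forest. What we add is the observation that these two products are transposes of one another, and that together with the star they give both rank theorems at once. The proof uses only elementary properties of rank.

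**2. Values and rank.** Let $X$ be a set of solutions with real costs $c(x)$, and let $S$ be a finite set of problems. Problem $i$ has a feasible set $X_i\subseteq X$. Its *value* is $\min\{c(x)\mid x\in X_i\}$, which we assume to be attained if $X_i$ is nonempty. An infeasible problem has no value. Write $M(S)$ for the number of distinct values.

The *solution matrix* $A$ has entries $a_i(x)=1$ for $x\in X_i$ and $a_i(x)=0$ otherwise. Its rank over the binary field is $r(A)$. Note that $A$ does not depend on the costs. A set of problems is *unary* if, for each of its nonempty subsets, some solution is feasible for exactly one member of that subset. Write $R(S)$ for the largest size of a unary set.

THEOREM 2.1 (Hassin). *Problems with pairwise distinct values form a unary set, and the rows of a unary set are independent. Hence $M(S)\leqslant R(S)\leqslant r(A)$.*

PROOF. In a nonempty set of problems with distinct values, an optimal solution of the problem with the least value is too cheap to be feasible for any of the others. This proves the first assertion. The second holds because a set of rows with exactly one 1 in some column cannot sum to zero. ∎

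**3. Multiterminal cut problems.** Let $N=\{1,\ldots,n\}$, where $n\geqslant2$. By a *cut* we mean an unordered partition of $N$ into nonempty parts. Each cut has an arbitrary real cost. We call a part *outer* if it does not contain $n$. For each of the two families we define $X$, $S$, and a collection $\mathcal W$ of subsets of $N\setminus\{n\}$.

In the *multiterminal $k$-cut problem*, $2\leqslant k\leqslant n$, the solutions are the cuts with $k$ parts. There is one problem for each $k$-element set $T\subseteq N$, and a cut is feasible for it if every part contains exactly one element of $T$. Here $\mathcal W$ consists of the subsets of $N\setminus\{n\}$ of size $k-1$.

In the *multiterminal $k$-pair problem*, $k\geqslant1$, the solutions are the cuts with two parts. There is one problem for each set of $m$ pairs $\{s_j,t_j\}\subseteq N$, where $s_j\neq t_j$ and $1\leqslant m\leqslant k$. The pairs may overlap. A cut is feasible if it separates every pair. Here $\mathcal W$ consists of the nonempty subsets of $N\setminus\{n\}$ of size at most $k$.

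One example serves both families.

EXAMPLE 3.1. Join each $w<n$ to $n$ by an edge of capacity $2^w$, and let the cost of a cut be its capacity in this star. Thus the cost is the sum of $2^w$ over the elements $w$ of the outer parts.

For $W\in\mathcal W$, let $Q_W$ be the $k$-cut problem with $T=W\cup\{n\}$, or the pair problem with pairs $\{w,n\}$, $w\in W$. The outer parts of every feasible cut cover $W$. For some feasible cut they cover nothing else: take the singletons of $W$ in the first family, and $W$ itself in the second. Hence $Q_W$ has value $\sum_{w\in W}2^w$, and these $|\mathcal W|$ values are distinct.

THEOREM 3.2. *In both multiterminal problems $r(A)=|\mathcal W|$, and the rows of the problems $Q_W$, $W\in\mathcal W$, form a basis of the row space of $A$.*

PROOF. By Example 3.1 and Theorem 2.1 these $|\mathcal W|$ rows are independent. It remains to show that $r(A)\leqslant|\mathcal W|$. Given a problem $i$ and a cut $x$, define sets $U$ and $B_1,\ldots,B_m$ by Table 1.

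TABLE 1

| | $U$ | $B_1,\ldots,B_m$ |
|---|---|---|
| $k$-cut | the set $T$ of the problem | the $m=k-1$ outer parts of the cut |
| $k$-pair | the outer part of the cut | the $m$ pairs of the problem |

1. *The cut is feasible if and only if every $|U\cap B_j|$ is odd.* For pairs this is the definition. For $k$-cuts, $k-1$ positive odd numbers with sum at most $|T|=k$ must all equal 1, which leaves one element of $T$ for the part containing $n$. The converse is immediate.

2. The product $\prod_j|U\cap B_j|$ counts the sequences $(w_1,\ldots,w_m)\in B_1\times\cdots\times B_m$ whose set of entries $W$ lies in $U$. Every such $W$ belongs to $\mathcal W$. Indeed, its elements lie in outer parts, so $n\notin W$. Also $1\leqslant|W|\leqslant m$, with $|W|=m$ when the $B_j$ are disjoint, as they are for $k$-cuts. Grouping the sequences by $W$ gives

$$a_i(x)\equiv\prod_{j=1}^{m}|U\cap B_j|=\sum_{W\in\mathcal W}f_W(U)\,g_W(B_1,\ldots,B_m)\pmod 2,$$

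where $f_W(U)$ is 1 if $W\subseteq U$ and 0 otherwise, and $g_W(B_1,\ldots,B_m)$ is the number of sequences in $B_1\times\cdots\times B_m$ whose set of entries is $W$.

By Table 1, one factor of each term depends only on the problem and the other only on the cut. Thus $A$ is a sum of $|\mathcal W|$ matrices of rank at most one. ∎

Theorem 2.1 and Example 3.1 now give Hassin's bounds and their sharpness.

COROLLARY 3.3. *For arbitrary costs, the multiterminal $k$-cut problem has*

$$M(S)\leqslant r(A)=\binom{n-1}{k-1},$$

*and the multiterminal $k$-pair problem has*

$$M(S)\leqslant r(A)=\sum_{m=1}^{\min(k,n-1)}\binom{n-1}{m}.$$

*Equality holds in both for the star of Example 3.1.*

**4. Concluding remarks.** For two pairs the bound is $(n-1)+\binom{n-1}{2}=\binom n2$. Hu (1963) proved that, in an undirected network with nonnegative edge capacities, the maximum total flow of two commodities equals the minimum capacity of a bipartition separating both terminal pairs. We therefore recover Hassin's conclusion that the 2-commodity maxflow problems on such a network have at most $\binom n2$ distinct values.

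The proof makes no use of the fact that a pair has only two elements. A problem may instead list between one and $k$ nonempty sets of even size, and require a bipartition that splits each of them into two odd sets. Taking these sets as the $B_j$ shows that this larger family has the same rank and the same sharp bound as the multiterminal $k$-pair problem.

We have not revisited Hassin's results on representing the values by a maximum solution basis and on computing such a basis (his Theorem 2.3 and §4). They are not needed for the ranks or the bounds.
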